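\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Sharp turnpike times for attractive agent systems on the line in discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long the optimal state of a multi-agent control problem can stay at a given distance from the turnpike, up to a factor of two, when the horizon is large. The $N$ agents move on the line, and the interaction kernel $P$ is smooth, non-negative and a function of their distance. In continuous time the answer is at most $4\sqrt\gamma$, where $\gamma$ is the weight of the control cost. For the explicit Euler scheme with $h^2\le\gamma/2$, we determine the worst case over all such kernels with $h\|P\|_\infty\le\kappa$, up to factors that depend only on $N$ and $\kappa$. It is $\sqrt\gamma$ if $\kappa\le2$ or $N=2$. For every $\kappa>2$, it is $\gamma/(h\log^2(\gamma/h^2))$ for three agents and $\gamma/h$ for four or more. We also construct fixed kernels of arbitrarily slow growth for which the turnpike estimates cannot hold uniformly in the step size and the initial state.
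\end{abstract}

\section{Introduction}

Systems of interacting agents are a standard model for the formation of consensus, and steering them over a long time horizon is computationally expensive. The turnpike property reduces this expense: after an initial phase, the optimal solution is close to that of a static problem, see \cite{FG,TZ}. The gain depends on the length of the initial phase. Since computations are carried out in discrete time, one needs to know this length for the discretized problem.

We consider $N$ agents with positions $\psi_k(t)\in\R$, the dynamics
\begin{equation}\label{ode}
\frac{d}{dt}\psi_k=\frac1N\sum_{l=1}^NP(\psi_k,\psi_l)(\psi_l-\psi_k)+u_k,\qquad \psi_k(0)=\psi_k^0,
\end{equation}
and, for a target $\bar\psi\in\R$ and $\gamma>0$, the cost
\begin{equation}\label{cost}
\int_0^T\frac1N\sum_{k=1}^N\left(|\psi_k-\bar\psi|^2+\gamma|u_k|^2\right)dt .
\end{equation}
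For problems of this type, Gugat, Herty and Segala \cite{GHS} proved a turnpike property with interior decay. Exponential estimates were obtained by Herty and Zhou \cite{HZ} for Lipschitz interactions, and by Bonnet-Weill et al.\ \cite{BCST} for nonlinear mean-field problems. Our starting point is the work of Gugat, Herty, Liu and Segala \cite{GHLS}. They show that, for a fixed bounded kernel, the explicit Euler discretization has the turnpike property with interior decay, uniformly in $N$ and in the step size $h$. Their theorem needs no stability condition linking $h$ and $P$. Cassini and Segala \cite{CS} extended it to stochastic dynamics and exponential integrators, and observed numerically that these outperform explicit schemes on stiff problems. All these theorems are upper estimates. They leave open whether the discrete optimal state really can be much slower than the continuous one.

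We answer this question for attractive kernels $P(x,y)=\varphi(x-y)$, where $\varphi$ is even and non-negative. For all such kernels, the continuous problem has the time scale $\sqrt\gamma$. The Euler scheme keeps this scale as long as $h\|P\|_\infty\le2$. As soon as this bound is relaxed, the worst case for large horizons depends on the number of agents. It is of order
\[
\sqrt\gamma\quad(N=2),\qquad \frac{\gamma}{h\log^2(\gamma/h^2)}\quad(N=3),\qquad \frac\gamma h\quad(N\ge4).
\]
The cheap control argument of \cite{GHLS} leads to the order $\gamma/h$ in this regime. It is therefore sharp exactly from four agents on.

Spurious oscillations of the Euler scheme beyond its stability limit are classical \cite{SH}, and optimal controls computed from approximate models are known to require care \cite{GN}. Instability alone does not explain our result, as the case $N=2$ shows. Every agent is controlled, so the controller can jump to any later point of a slow orbit, at a cost that is quadratic in the length of the jump. A slow orbit can thus be optimal only if its points are separated by roughly the square root of the difference of their indices. Such sets are known from Whitney's example \cite{W} and from Sard's theorem, and the plane is the critical case \cite{BS,B,Y}. A related link between Sard's theorem and minimizing orbits appears in \cite{FFR}. Three agents have two relative coordinates, and the logarithm comes from a sharp packing inequality in the plane, which we have not found in the literature. For the lower bounds, we realize a Cantor set of Whitney type as an orbit of a pair interaction, in such a way that no control finds a cheaper fast route.

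The main results are stated in Section \ref{sec2}. The upper bounds are proved in Section \ref{sec3} and the lower bounds in Section \ref{sec4}. Section \ref{sec5} treats the limit $h\to0^+$.

\section{The discrete-time optimal control problem}\label{sec2}

Let $t_i=ih$ and $T=Mh$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and we identify $\bar\psi$ with $\bar\psi\one$, where $\one=(1,\dots,1)$. For $P(x,y)=\varphi(x-y)$, the problem of \cite{GHLS} reads
\begin{equation}\label{Q}
\begin{aligned}
&\min_u\ \sum_{i=0}^{M-1}\frac hN\left(\|\psi^i-\bar\psi\|^2+\gamma\|u^i\|^2\right)\quad\text{subject to}\\
&\psi_k^{i+1}=\psi_k^i+\frac hN\sum_{l=1}^N\varphi(\psi_k^i-\psi_l^i)(\psi_l^i-\psi_k^i)+hu_k^i ,
\end{aligned}
\end{equation}
with given $\psi^0\in\R^N$. The optimal static pair is $(\bar\psi,0)$. For $\kappa>0$ we consider the class
\[
\mathcal K(h,\kappa)=\{\varphi\in C^\infty(\R):\ \varphi\text{ is even},\ \varphi(0)=0,\ 0\le h\varphi\le\kappa\}.
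\]
These kernels satisfy the assumptions of \cite{GHLS}.\footnote{We read the condition printed there as $\|P\|_\infty\le0$ as $\|P\|_\infty<\infty$, which is what the proofs use.}

We measure the speed of convergence by the time spent at a given distance from the turnpike, in the spirit of the measure turnpike property \cite{TZ}.

\begin{definition}\label{def}
Let $S(\varphi,\psi^0,r,M)$ be the largest value of
\[
h\cdot\#\{0\le i<M:\ r\le\|\psi^i-\bar\psi\|\le2r\}
\]
among the optimal solutions of \eqref{Q}. The \emph{turnpike time} is
\[
\tau_N(h,\gamma,\kappa)=\sup_{\varphi\in\mathcal K(h,\kappa),\ \psi^0\in\R^N,\ r>0}\ \limsup_{M\to\infty}S(\varphi,\psi^0,r,M).
\]
\end{definition}

For comparison, a distance that decays like $e^{-\alpha t}$ spends the time $(\log2)/\alpha$ between $2r$ and $r$. Note that the horizon tends to infinity for fixed $h$. We set
\[
\tau_3^*=\frac{\gamma}{h\log^2(\gamma/h^2)},\qquad \tau_N^*=\frac\gamma h\quad\text{for }N\ge4 .
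\]
Our main result is the following classification.

\begin{theorem}\label{thm1}
Let $N\ge2$, $\kappa>0$ and $h^2\le\gamma/2$. Then
\[
\tau_N(h,\gamma,\kappa)\asymp
\begin{cases}
\sqrt\gamma&\text{if }\kappa\le2\text{ or }N=2,\\
\tau_N^*&\text{if }\kappa>2\text{ and }N\ge3.
\end{cases}
\]
The constant in the upper bound depends only on $\kappa$. The constant in the lower bound depends only on $N$ and $\kappa$.
\end{theorem}

The lower bound in the second case follows from a more precise statement, which covers all horizons.

\begin{theorem}\label{thm2}
Let $N\ge3$ and $\kappa>2$. There are $c,C,\eps_0>0$, depending only on $N$ and $\kappa$, with the following property. If $h^2\le\eps_0\gamma$, then there exist $\varphi\in\mathcal K(h,\kappa)$ and $\psi^0\ne\bar\psi$ such that, for every $M$, every optimal state of \eqref{Q} satisfies
\[
\frac{\|\psi^i-\bar\psi\|}{\|\psi^0-\bar\psi\|}\ge c\qquad\text{for all }i<M\text{ with }t_i\le c\,\tau_N^* .
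\]
If $T\ge C\tau_N^*$, this ratio lies in $[\frac34,\frac32]$ for the same indices.
\end{theorem}

The delay is caused by the discretization alone, as the usual cheap control argument shows.

\begin{lemma}\label{cont}
Let $\varphi$ be smooth, even and non-negative, but not necessarily bounded. Every optimal solution of \eqref{ode}--\eqref{cost} satisfies
\[
\int_t^T\|\psi(s)-\bar\psi\|^2ds\le\sqrt\gamma\,e^{-t/\sqrt\gamma}\,\|\psi^0-\bar\psi\|^2,
\]
and spends at most the time $4\sqrt\gamma$ in any set $\{r\le\|\psi-\bar\psi\|\le2r\}$ with $r>0$.
\end{lemma}

\begin{proof}
The interaction does not increase $\|\psi-\bar\psi\|$. Under the feedback $u=(\bar\psi-\psi)/\sqrt\gamma$, this norm therefore decays at least like $e^{-t/\sqrt\gamma}$. Switching to this feedback at time $t$ shows that the optimal solution satisfies
\[
V(t):=\int_t^T\left(\|\psi-\bar\psi\|^2+\gamma\|u\|^2\right)ds\le\sqrt\gamma\,\|\psi(t)-\bar\psi\|^2 .
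\]
Hence $V'\le-V/\sqrt\gamma$, which gives the first claim. At the first visit to the given set we have $V\le4\sqrt\gamma\,r^2$, which gives the second.
\end{proof}

We now rescale \eqref{Q}. Put
\[
\eps=\frac{h^2}\gamma,\qquad x^i=\psi^i-\bar\psi,\qquad G(x)_k=x_k+\frac hN\sum_{l=1}^N\varphi(x_k-x_l)(x_l-x_k).
\]
The last control of an optimal solution vanishes. So \eqref{Q} is equivalent to
\[
Q(G):\quad\min_{x^1,\dots,x^{M-1}}\ \sum_{i=1}^{M-1}c_i,\qquad c_i=\eps\|x^i\|^2+\|v^i\|^2,\quad v^i=x^i-G(x^{i-1}),
\]
where $v^i=hu^{i-1}$. Minimizers exist because the objective is continuous and coercive. We denote the remaining cost by $W_i=\sum_{l=i+1}^{M-1}c_l$.

Two properties of $G$ will be used. First, $G(x)=x-L(x)x$, where $L(x)$ is symmetric and
\[
0\le\langle y,L(x)y\rangle=\frac hN\sum_{k<l}\varphi(x_k-x_l)(y_k-y_l)^2\le\kappa\|y\|^2
\]
for $\varphi\in\mathcal K(h,\kappa)$. Thus
\begin{equation}\label{A}
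\|G(x)\|\le A\|x\|
\end{equation}
with $A=\max\{1,\kappa-1\}$. Second, $G(x+a\one)=G(x)+a\one$, and $G$ maps $H=\one^\perp$ into itself. Hence $Q(G)$ splits into the problem $Q(\mathrm{id})$ on $\R\one$ and the problem $Q(G|_H)$ on the space $H$ of dimension $N-1$. A sequence is optimal if and only if both of its components are.

\section{Upper bounds for the turnpike time}\label{sec3}

In this section, $G$ is any continuous map of a Euclidean space into itself that satisfies \eqref{A} for some $A\ge1$. The sequence $(x^i)$ is optimal for $Q(G)$, and $\eps\le1/2$.

\subsection{Cheap controls and shortcuts}

The first part of the next lemma is a cheap control estimate as in \cite{GHLS}. The second part says that it does not pay to skip a piece of the optimal trajectory.

\begin{lemma}\label{basic}
\emph{(i)} We have $W_i\le A^2\|x^i\|^2$. If $A=1$, then $W_i\le\sqrt\eps\,\|x^i\|^2$.

\emph{(ii)} Let $e_M=A^4\eps^{-1}(1+\eps/A^2)^{2-M}\|x^0\|^2$. For $1\le i<j<M$,
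\[
\sum_{l=i}^{j-1}c_l+\|v^j\|^2\le\left(\|x^j-x^i\|+\|v^i\|\right)^2+e_M .
\]
\end{lemma}

\begin{proof}
(i) Replacing all states after $x^i$ by $0$ gives $W_i\le\|G(x^i)\|^2\le A^2\|x^i\|^2$. If $A=1$, we continue from $x^i$ with $x\mapsto\vartheta G(x)$, where $\vartheta=1/(1+\sqrt\eps)$. The cost is at most
\[
\frac{\eps\vartheta^2+(1-\vartheta)^2}{1-\vartheta^2}\|x^i\|^2=\frac{2\eps}{2\sqrt\eps+\eps}\|x^i\|^2\le\sqrt\eps\,\|x^i\|^2 .
\]

(ii) Compare the optimal sequence with $x^0,\dots,x^{i-1},x^j,\dots,x^{M-1},0,\dots,0$. This gives
\[
\sum_{l=i}^jc_l\le\eps\|x^j\|^2+\|x^j-G(x^{i-1})\|^2+\|G(x^{M-1})\|^2,
\]
and $x^j-G(x^{i-1})=x^j-x^i+v^i$. It remains to bound the last term. By (i), we have $W_{l-1}-W_l\ge\eps\|x^l\|^2\ge\eps W_l/A^2$, so $W_l\le(1+\eps/A^2)^{-l}A^2\|x^0\|^2$. Therefore $\|G(x^{M-1})\|^2\le A^2W_{M-2}/\eps\le e_M$.
\end{proof}

\subsection{A packing inequality in the plane}

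\begin{lemma}\label{pack}
There is an absolute constant $C_0$ with the following property. If $p_1,\dots,p_m\in\R^2$ lie in a disc of radius $R$ and satisfy $\|p_i-p_j\|^2\ge|i-j|$ for all $i,j$, then
\[
m\log^2m\le C_0R^2 .
\]
\end{lemma}

A comparison of areas gives only $m=O(R^2)$. This corresponds to Yomdin's entropy bound \cite{Y} for the critical values of a $C^2$ function of two variables. The results of Besicovitch and Schoenberg \cite{BS} and of Bates \cite{B} are qualitative counterparts of the lemma. Lemma \ref{cantor} below shows that the factor $\log^2m$ is optimal.

\begin{proof}
Let $m\ge2$. For $z\in\R^2$, let $\iota(z)$ be the smallest index of a point $p_i$ nearest to $z$. Define
\[
\rho(z)=1+\|z-p_{\iota(z)}\|,\qquad \Theta_i(z)=|\iota(z)-i|+\rho(z)^2,\qquad \Omega_i(k)=\{z:\Theta_i(z)\le k\}.
\]
The function $\rho$ is $1$-Lipschitz. The sets $\Omega_i(k)$ are bounded and semialgebraic, and we write $|\Omega_i(k)|$ for their area.

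\emph{Step 1: one scale.} We claim that
\begin{equation}\label{onescale}
\int_{\Omega_i(24k)}\rho\,dz\ge\frac k{44}\,|\Omega_i(k)|^{1/2}.
\end{equation}
Suppose that $\|z'-z\|\le\rho(z)/2$. Then $\rho(z)/2\le\rho(z')\le3\rho(z)/2$, and the hypothesis gives
\[
|\iota(z')-\iota(z)|\le\|p_{\iota(z')}-p_{\iota(z)}\|^2\le9\rho(z)^2 .
\]
Consequently,
\begin{equation}\label{slow}
\Theta_i(z')\le\Theta_i(z)+11\rho(z)^2\le12\,\Theta_i(z).
\end{equation}
Let $\Gamma$ be a line with unit direction $e$ through a point $z_0\in\Omega_i(k)$. Put $z_{t+1}=z_t+\frac12\rho(z_t)e$, and let $t^*$ be the first index with $\Theta_i(z_{t^*})>2k$. It exists since each step has length at least $1/2$. For $t<t^*$, the segment $[z_t,z_{t+1}]$ lies in $\Omega_i(24k)$ by \eqref{slow}, and the integral of $\rho$ over it is at least $\rho(z_t)^2/4$. Using \eqref{slow} again, we obtain
\[
k<\Theta_i(z_{t^*})-\Theta_i(z_0)\le11\sum_{t<t^*}\rho(z_t)^2\le44\int_{\Gamma\cap\Omega_i(24k)}\rho\,ds .
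\]
One of the two coordinate projections of $\Omega_i(k)$ has length at least $|\Omega_i(k)|^{1/2}$. Integration over the corresponding family of parallel lines proves \eqref{onescale}.

\emph{Step 2: summation over the scales.} Put $k_l=25^l$ and $f_l=\min_{1\le i\le m}|\Omega_i(k_l)|/k_l$. Fix $i$ and $j\ge1$ with $k_j\le m$. Let $I\subset\{1,\dots,m\}$ consist of $k_j$ consecutive indices, one of which is $i$. For $i'\in I$ and $1\le l\le j$ we have $\Omega_{i'}(24k_l)\subset\Omega_i(k_{j+1})$.

For fixed $l$, a point $z$ belongs to at most $48k_l$ of the sets $\Omega_{i'}(24k_l)$, and to none of them unless $\rho(z)\le5^{l+1}$. Hence
\[
\sum_{l=1}^j\sum_{i'\in I}k_l^{-3/2}\rho(z)\,1_{\Omega_{i'}(24k_l)}(z)\le48\sum_{l:\,5^{l+1}\ge\rho(z)}\frac{\rho(z)}{5^l}\le300 .
\]
We integrate over $\Omega_i(k_{j+1})$ and apply \eqref{onescale} to each term. This yields
\[
300\,|\Omega_i(k_{j+1})|\ge\frac{k_j}{44}\sum_{l=1}^j\sqrt{f_l},\qquad\text{and thus}\qquad f_{j+1}\ge4a_0\sum_{l=1}^j\sqrt{f_l},
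\]
where $4a_0=(300\cdot44\cdot25)^{-1}$. The set $\Omega_i(25)$ contains the open disc of radius $1/2$ about $p_i$, so $f_1\ge\pi/100\ge a_0^2$. Since $2j(j+1)\ge(j+1)^2$ for $j\ge1$, induction gives $f_{j+1}\ge a_0^2(j+1)^2$ for every $j\ge0$ with $k_j\le m$.

\emph{Step 3: conclusion.} Choose $j$ with $k_j\le m<k_{j+1}$. The set $\Omega_1(k_{j+1})$ lies in a disc of radius $R+5\sqrt m$. Therefore
\[
\pi\left(R+5\sqrt m\right)^2\ge a_0^2(j+1)^2k_{j+1}\ge a_0^2\,m\,(\log_{25}m)^2 .
\]
The claim follows because $2R\ge\|p_m-p_1\|\ge\sqrt{m/2}$.
\end{proof}

\subsection{Proof of the upper bounds in Theorem \ref{thm1}}

\begin{lemma}\label{visits}
Let $i_0<i_1<\dots<i_m$ be the indices $i<M$ with $r\le\|x^i\|\le2r$. Then $m\le4A^2/\eps$, and $m\le4/\sqrt\eps$ if $A=1$. If $M$ is so large that $e_M\le\eps r^2/2$, then
\[
m\le\frac{88A}{\sqrt\eps}\ \text{ in dimension one},\qquad
m\le\max\left\{\frac{12A}{\eps^{3/4}},\frac{256\,C_0}{\eps\log^2(1/\eps)}\right\}\ \text{ in dimension two}.
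\]
\end{lemma}

\begin{proof}
We may assume $m\ge1$. For $1\le a\le m$, put $y_a=x^{i_a}/r$ and $\nu_a=\|v^{i_a}\|/r$. Then $1\le\|y_a\|\le2$, and Lemma \ref{basic}(i) gives
\begin{equation}\label{budget}
\sum_{a=1}^m(\eps+\nu_a^2)\le W_{i_0}/r^2\le4A^2 .
\end{equation}
For $A=1$, the right-hand side can be replaced by $4\sqrt\eps$. This proves the first two bounds. If $e_M\le\eps r^2/2$, then Lemma \ref{basic}(ii) implies
\begin{equation}\label{sep}
\left(\|y_b-y_a\|+\nu_a\right)^2\ge\nu_a^2+\nu_b^2+\frac\eps2(b-a)\qquad\text{for }1\le a<b\le m .
\end{equation}

\emph{Dimension one.} Put $\mu_a=(\nu_a^2+\eps/4)^{1/2}$, so that $\sqrt\eps/2\le\mu_a\le2A$. If $a<b$ and $\mu_a,\mu_b\in[\mu,2\mu)$, then \eqref{sep} gives
\[
|y_b-y_a|\ge\sqrt{\mu_a^2+\mu_b^2}-\mu_a=\frac{\mu_b^2}{\sqrt{\mu_a^2+\mu_b^2}+\mu_a}\ge\frac\mu5 .
\]
For $\mu\le2A$, there are thus at most $1+20/\mu\le22A/\mu$ indices with $\mu_a\in[\mu,2\mu)$. Summation over $\mu=2^{l-1}\sqrt\eps$, $l\ge0$, yields $m\le88A/\sqrt\eps$.

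\emph{Dimension two.} Let $K=\lceil64A^2/(\eps m)\rceil$. By \eqref{budget}, we have $K\le68A^2/(\eps m)$, and at least $m/2$ indices satisfy $\nu_a^2\le8A^2/m\le\eps K/8$. Keep every $K$-th of these indices, starting with the first. The corresponding points $y_a$ form a sequence $p_1,\dots,p_{m'}$ with
\[
m'\ge\frac m{2K}\ge\frac{\eps m^2}{136A^2}.
\]
For $i<j$, inequality \eqref{sep} gives
\[
\|p_j-p_i\|\ge\sqrt{\eps K(j-i)/2}-\sqrt{\eps K/8}\ge\sqrt{\eps K(j-i)/8}.
\]
After rescaling, Lemma \ref{pack} applies with $R^2=32/(\eps K)$ and yields $\eps m\log^2m'\le64C_0$. If $m\ge12A\eps^{-3/4}$, then $m'\ge\eps^{-1/2}$, and the claim follows.
\end{proof}

We return to the agent system and note that $h/\sqrt\eps=\sqrt\gamma$ and $h/\eps=\gamma/h$. The first two bounds of Lemma \ref{visits} settle the cases $N\ge4$ and $\kappa\le2$.

Let $N\in\{2,3\}$. If $r\le\|x^i\|\le2r$, then the component of $x^i$ in $\R\one$ or the component in $H$ has its norm in $[r/2,r]\cup[r,2r]$. We apply Lemma \ref{visits} to both components and both intervals. This is allowed for large $M$, because $e_M\to0$. Since $\dim H=N-1$, and since $1$, $\eps^{-1/2}$ and $\eps^{-3/4}$ are all $O\bigl(1/(\eps\log^2(1/\eps))\bigr)$, the upper bounds follow. \qed

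\section{Lower bounds for the turnpike time}\label{sec4}

Let $N\ge3$, $n=N-1$ and $\kappa>2$. We construct a kernel that is slightly unstable, except near the origin and in narrow windows around the mutual distances of a prescribed sequence of configurations. This sequence is an uncontrolled orbit that ends in consensus. A state that leaves the windows can no longer be stabilized by small controls. Inside the windows, tiny controls can change the next state considerably, but only in a fixed cone of directions. We arrange the orbit so that these directions never lead close to its later points.

\subsection{Ordered Cantor sets}

We use products of Cantor sets in lexicographic order, a standard device in examples of Whitney's type \cite{W}. What matters here is that the separation is one-sided.

\begin{lemma}\label{cantor}
Let $\ell\ge1$ be an integer. Put $m=4^\ell$ and $\Lambda=e^2(\ell+1)^2m$ if $n=2$. Put $m=8^\ell$ and $\Lambda=16m$ if $n\ge3$. There are $p^0,\dots,p^{m-1}\in[0,1]^n$ with
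\[
\max_{1\le k\le n}\,(p_k^i-p_k^j)\ge\sqrt{(j-i)/\Lambda}\qquad\text{for all }i<j .
\]
\end{lemma}

\begin{proof}
By appending zero coordinates, we may assume $n\in\{2,3\}$. List the binary strings $(\sigma_{1,1},\dots,\sigma_{1,n},\dots,\sigma_{\ell,1},\dots,\sigma_{\ell,n})$ in decreasing lexicographic order. For $\mu\in(0,\frac12)$, assign to each string the point with coordinates $p_k=(1-\mu)\sum_{t=1}^\ell\mu^{t-1}\sigma_{t,k}$. If the strings with numbers $i<j$ first differ in the position $(t,k)$, then
\[
j-i<m\,2^{-n(t-1)},\qquad p_k^i-p_k^j\ge(1-\mu)\mu^{t-1}-\mu^t=(1-2\mu)\mu^{t-1}.
\]
For $n=3$, take $\mu=3/8$, so that $\mu^2>1/8$ and $1-2\mu=1/4$. For $n=2$, take $2\mu=\ell/(\ell+1)$, so that $\mu^{t-1}\ge2^{-(t-1)}/e$ and $1-2\mu=1/(\ell+1)$.
\end{proof}

\subsection{Construction of the kernel}\label{kernel}

The initial state will lie in $H$. By the splitting in Section \ref{sec2}, every optimal state then stays in $H$. We describe the kernel by the odd function
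\[
w(r)=\frac{(h\varphi(r)-2)\,r}N .
\]
On $H$, the map $F=-G$ takes the form $F(x)_k=x_k+\sum_lw(x_k-x_l)$. Since $G$ is odd, the substitution $x^t\mapsto(-1)^tx^t$ turns $Q(G)$ into $Q(F)$ and preserves norms and costs. We therefore work with $Q(F)$.

The partial sums $s_k(x)=x_1+\dots+x_k$, $1\le k\le n$, are linear coordinates on $H$. They satisfy
\[
\|x\|_\infty\le2\|s(x)\|_\infty,\qquad |s_k(x)|\le\sqrt N\|x\|,\qquad x_1-x_N=s_1(x)+s_n(x),
\]
and
\begin{equation}\label{cut}
s_j(F(x))=s_j(x)+\sum_{k\le j<l}w(x_k-x_l).
\end{equation}
We call the numbers $x_k-x_{k+1}$ the \emph{gaps} of $x$, and the numbers $x_k-x_l$ with $k<l$ its \emph{distances}. Let $\xi\in H$ have the gaps $2,\dots,2,1$. Its diameter is $D=2N-3$, and $s_k(\xi)>0$ for all $k$. We fix
\[
\delta=\min\left\{\kappa-2,\frac1{40N}\right\},\qquad \theta=\frac\delta{40N^2},\qquad \eta=\frac{\delta\theta}{24N},\qquad J=\left\lceil\frac{\|s(\xi)\|_\infty}\eta\right\rceil .
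\]
These constants depend only on $N$ and $\kappa$.

\paragraph{The orbit.} Take $m$, $\Lambda$ and $p^i$ from Lemma \ref{cantor}, and put $E=m+J$. Let $\zeta_i=1$ for $i\le m$, and let $\zeta_i$ decrease linearly from $\zeta_m=1$ to $\zeta_E=\theta/2$. Define $z^0,\dots,z^E\in H$ by
\[
s_k(z^i)=s_k(\xi)+\eta(1+p_k^i)\quad\text{for }i<m,\qquad z^i=\zeta_i\xi\quad\text{for }i\ge m .
\]
Since $\Lambda\ge m$, these points satisfy (Z1)--(Z3) below with strict inequalities. The gaps are also coordinates on $H$, so an arbitrarily small perturbation of the points achieves (Z4) as well.
\begin{itemize}
\item[(Z1)] $\|s(z^i)-\zeta_is(\xi)\|_\infty\le3\eta$ for all $i$.
\item[(Z2)] $\|s(z^{i+1})-s(z^i)\|_\infty\le3\eta$ for $i<E$.
\item[(Z3)] $\max_k\bigl(s_k(z^i)-s_k(z^j)\bigr)\ge\frac\eta2\sqrt{(\min\{j,m\}-i)/\Lambda}$ for $i<m$ and $i<j\le E$.
\item[(Z4)] The $n(E+1)$ gaps of $z^0,\dots,z^E$ are linearly independent over $\mathbb Q$.
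\end{itemize}
By (Z1), we have $\|z^i-\zeta_i\xi\|_\infty\le6\eta$, and the distances of $z^i$ are within $12\eta$ of those of $\zeta_i\xi$. Let $\mathcal D\subset[\theta/4,D+12\eta]$ be the set of all distances of all $z^i$. By (Z4), each $d\in\mathcal D$ comes from exactly one configuration and one pair of agents. We may thus define
\[
w_d=\begin{cases}
s_k(z^{i+1})-s_k(z^i)&\text{if }d=z_k^i-z_{k+1}^i\text{ and }i<E,\\
0&\text{if $d$ is any other distance of $z^i$ with }i<E,\\
-d/N&\text{if $d$ is a distance of }z^E.
\end{cases}
\]
The distances of $z^E$ are at most $N\theta$, and $3\eta=\delta\theta/(8N)\le\delta d/(2N)$ for all $d\in\mathcal D$. Hence
\begin{equation}\label{wd}
\max\{-\theta,-d/N\}\le w_d\le\frac{\delta d}{2N}.
\end{equation}

\paragraph{The windows.} Choose $0<\omega\le\eta/(16N\sqrt\Lambda)$ so small that distinct elements of $\mathcal D$ are more than $4\omega$ apart, and that for $d,d',d''\in\mathcal D$
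\begin{equation}\label{res}
|d+d'-d''|\le3\omega\quad\text{implies}\quad d+d'=d''.
\end{equation}
The intervals $(d-\omega,d+\omega)$, $d\in\mathcal D$, are called \emph{windows}. Take smooth functions $\chi_d$ and $\chi_0$ with values in $[0,1]$ as follows. The function $\chi_d$ has compact support in the window of $d$, and $\chi_d(d)=1$. The function $\chi_0$ has compact support in $[0,\theta/8)$ and equals $1$ near $0$. For $r\ge0$, set
\[
w(r)=\frac{\delta r}N-\chi_0(r)\frac{(2+\delta)r}N-\sum_{d\in\mathcal D}\chi_d(r)\left(\frac{\delta r}N-w_d\right).
\]
By \eqref{wd}, the last bracket is non-negative for $|r-d|\le2\omega$. The even kernel defined by $h\varphi(r)=2+Nw(r)/r$ for $r>0$ is smooth and vanishes near $0$. It satisfies $0\le h\varphi\le2+\delta$ everywhere and $h\varphi\ge1/2$ on $[\theta/8,\infty)$. In particular, $\varphi\in\mathcal K(h,\kappa)$. The proof below uses only the following properties of $w$.
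\begin{itemize}
\item[(W1)] $w\ge-\theta$ on $[0,\infty)$.
\item[(W2)] $w(r)\ge\delta/(2N)=20N\theta$ if $r\ge1/2$ lies in no window.
\item[(W3)] $w(d)=w_d$, and $w(r)\ge w_d$ for $|r-d|\le2\omega$, for every $d\in\mathcal D$.
\item[(W4)] $w\le2\delta$ on $[1/2,2N]$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm2}}\label{proof2}

Put $C_1=4\|\xi\|^2(J+1)$. In Lemma \ref{cantor}, choose the largest $\ell$ for which
\begin{equation}\label{choice}
32NC_1\,\eps\Lambda\le\eta^2 .
\end{equation}
Such an $\ell\ge1$ exists if $\eps\le\eps_0(N,\kappa)$. Then $\Lambda\asymp1/\eps$, and hence $mh\asymp\tau_N^*$, with constants that depend only on $N$ and $\kappa$.

Let $(x^t)_{t<M}$ be optimal for $Q(F)$ with $x^0=z^0$. By \eqref{cut} and (W3), we have $F(z^i)=z^{i+1}$ for $i<E$. Moreover, $F(z^E)_k=z^E_k-\frac1N\sum_l(z^E_k-z^E_l)=0$. So the sequence $z^0,\dots,z^E,0,0,\dots$ needs no control. Since $\|z^i\|\le2\|\xi\|$, comparison with this sequence gives
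\begin{equation}\label{W0}
W_0\le C_1\eps m\le\eta^2,\qquad\text{and hence}\qquad\|v^t\|\le\eta\ \text{ for all }t.
\end{equation}

\emph{Step 1: leaving the windows is irreversible.} For a state $x\ne0$ in $H$, let $x_p$ be a largest and $x_q$ a smallest entry, and put $\Delta(x)=x_p-x_q$. We call the numbers $x_p-x_l$ and $x_l-x_q$ the \emph{outer distances} of $x$. We say that $x$ is \emph{lost} if $\Delta(x)\ge D-\theta$ and some outer distance is at least $1/2$ and lies in no window. We have
\[
F(x)_p-F(x)_q=\Delta(x)+\sum_{l\ne p}w(x_p-x_l)+\sum_{l\ne q}w(x_l-x_q).
\]
If $x^t$ is lost and $t+1<M$, then (W1), (W2) and \eqref{W0} yield
\[
\Delta(x^{t+1})\ge D-\theta+20N\theta-2N\theta-2\eta\ge D+\theta .
\]
All windows lie below $D+\theta$, and $\Delta(x^{t+1})$ is itself an outer distance. Thus $x^{t+1}$ is lost, and so are all later states. Every lost state satisfies $\|x\|^2\ge\Delta(x)^2/2\ge1$.

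\emph{Step 2: a state that is not lost stays on the orbit.} We say that $x\in H$ is \emph{at} $z^i$ if
\[
|(x_1-x_k)-(z_1^i-z_k^i)|\le\omega\qquad\text{for all }k .
\]
Then corresponding distances of $x$ and $z^i$ differ by at most $2\omega$. Since both have mean zero, also $\|x-z^i\|_\infty\le2\omega$.

Suppose that $x^t$ is at $z^i$ with $i<m$, that $t+1<M$, and that $y=x^{t+1}$ is not lost. We claim that $y$ is at some $z^j$. By \eqref{cut} and (W3),
\begin{equation}\label{cone}
s_k(F(x^t))\ge s_k(z^{i+1})-2N\omega\qquad\text{for all }k .
\end{equation}
The distances of $x^t$ lie in $[1/2,2N]$. So (W1) and (W4) give $\|F(x^t)-x^t\|_\infty\le2\delta N\le1/20$, and
\[
\|y-\xi\|_\infty\le\eta+\tfrac1{20}+2\omega+6\eta\le\tfrac1{10}.
\]
Hence the entries of $y$ decrease, and all distances of $y$ exceed $1/2$. By \eqref{cone} and (Z1),
\[
\Delta(y)=s_1(y)+s_n(y)\ge D-2\bigl(3\eta+2N\omega+\sqrt N\eta\bigr)\ge D-\theta .
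\]
As $y$ is not lost, all its positive outer distances lie in windows. Let $d_k$ be the centre of the window containing $y_1-y_k$, for $2\le k\le N$. Let $d_k'$ be the centre of the window containing $y_k-y_N$, for $2\le k<N$. Then \eqref{res} gives $d_k+d_k'=d_N$ for $2\le k<N$.

We have $d_N\ge D-\theta-\omega$, whereas every distance of a configuration $z^j$ other than its diameter is at most $D-1+12\eta$. So $d_N=z_1^j-z_N^j$ for some $j$. From $d_N\le\zeta_jD+12\eta$ we get $(1-\zeta_j)D\le2\theta$. The distances of $z^j$ are therefore within $3\theta$ of those of $\xi$.

Now let $2\le k<N$. By (Z4), the relation $d_k+d_k'=d_N$ forces $d_k$ and $d_k'$ to be the sums of the gaps of $z^j$ over two complementary subintervals of $\{1,\dots,n\}$. The sum over the interval containing $n$ is within $3\theta$ of an odd integer. The sum over $\{1,\dots,k'\}$ with $k'<n$ is within $3\theta$ of $2k'$. Since $d_k$ is within $1/4$ of $\xi_1-\xi_k=2(k-1)$, we conclude that $d_k=z_1^j-z_k^j$. Thus $y$ is at $z^j$.

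\emph{Step 3: skipping is expensive.} In the situation of Step 2, we claim that
\begin{equation}\label{skip}
\min\{j,m\}-i\le1+\frac{16N\Lambda}{\eta^2}\|v^{t+1}\|^2 .
\end{equation}
We may assume that $\sigma=\min\{j,m\}-i-1$ is at least $1$. Choose $k$ by (Z3), applied to the pair $i+1<j$. Then \eqref{cone} and the choice of $\omega$ give
\[
\sqrt N\|v^{t+1}\|\ge s_k(F(x^t))-s_k(y)\ge\frac\eta2\sqrt{\frac\sigma\Lambda}-4N\omega\ge\frac\eta4\sqrt{\frac\sigma\Lambda},
\]
which is \eqref{skip}.

\emph{Step 4: conclusion.} Put $i_0=0$. As long as $i_t<m$ and $x^{t+1}$ is not lost, Step 2 provides an index $i_{t+1}$ such that $x^{t+1}$ is at $z^{i_{t+1}}$. Summing \eqref{skip} and using \eqref{W0} and \eqref{choice}, we find
\[
\min\{i_t,m\}\le t+\frac{16N\Lambda}{\eta^2}\,C_1\eps m\le t+\frac m2 .
\]
For $t<m/2$, this means $i_t<m$. Together with Step 1, it follows that for every $t<\min\{M,m/2\}$ the state $x^t$ is lost or is at some $z^i$ with $i<m$.

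In the second case, $\|x^t-\xi\|\le8\sqrt N\eta\le\|\xi\|/10$. The same bound holds for $x^0$, so $\|x^t\|/\|x^0\|\in[\frac34,\frac32]$. In the first case, $\|x^t\|\ge1\ge\|x^0\|/(2\|\xi\|)$. Moreover, the first case implies $W_0\ge\eps(M-m)$ by Step 1, so \eqref{W0} excludes it if $M>(C_1+1)m$. Since $mh\asymp\tau_N^*$, both assertions of Theorem \ref{thm2} follow. \qed

\subsection{Proof of the lower bounds in Theorem \ref{thm1}}

Let $\kappa>2$ and $N\ge3$. For $\eps\le\eps_0$, we apply Theorem \ref{thm2} with $r=\frac34\|\psi^0-\bar\psi\|$. For $\eps_0<\eps\le1/2$, we have $\tau_N^*\asymp h$, and the trivial bound $\tau_N\ge h$ suffices.

In the remaining cases, take $\varphi=0$ and $\|x^0\|=3r/2$. Suppose that $\|x^i\|$ first leaves $[r,2r]$ at the index $m$. By the Cauchy--Schwarz inequality and Lemma \ref{basic}(i),
\[
\frac{r^2}4\le\Bigl(\sum_{i=1}^m\|v^i\|\Bigr)^2\le mW_0\le\frac94\,m\sqrt\eps\,r^2 .
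\]
Hence $\tau_N\ge h/(9\sqrt\eps)=\sqrt\gamma/9$. \qed

\section{Non-uniformity of the turnpike property for $h\to0^+$}\label{sec5}

We compare our results with the interior decay estimate. Fix $\gamma\le1$ and $\lambda\in(0,1)$, and let $r_1=\lfloor(1-\lambda)M\rfloor\ge1$. The proof of the main theorem of \cite{GHLS} gives
\begin{equation}\label{interior}
\sum_{i=r_1}^{M-1}h\|\psi^i-\bar\psi\|^2\le\frac B{hr_1}\|\psi^0-\bar\psi\|^2 ,
\end{equation}
where $B$ is the square of the cheap control constant computed there. For kernels in $\mathcal K(h,\kappa)$, the feedback parameter $\beta=1/(2h)$ yields $B=O(h^{-2})$. Conversely, let $N\ge3$ and $\kappa>2$. For small $h$, Theorem \ref{thm2} with $M=\lfloor c\tau_N^*/h\rfloor$ shows that \eqref{interior} can hold on $\mathcal K(h,\kappa)$ only if
\begin{equation}\label{Blow}
B\ge c'\lambda(1-\lambda)(\tau_N^*)^2
\end{equation}
for some $c'=c'(N,\kappa)>0$. For $N\ge4$, the order $h^{-2}$ is therefore optimal, even among attractive kernels.

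A fixed bounded kernel satisfies $h\|P\|_\infty\le2$ for small $h$, in agreement with the uniformity proved in \cite{GHLS}. The next theorem shows that no growth condition can replace boundedness, if the constants are to be independent of the initial state.

\begin{theorem}\label{thm3}
Let $N\ge3$ and $\gamma>0$, and let $g:[0,\infty)\to[0,\infty)$ be non-decreasing and unbounded. There are a smooth even kernel $\varphi$ with $\varphi(0)=0$ and $0\le\varphi(r)\le g(|r|)$, step sizes $h_\nu\to0$, and initial states $\psi^{0,\nu}$ such that the conclusions of Theorem \ref{thm2} on the optimal states hold for every $\nu$. The constants $c$ and $C$ depend only on $N$.
\end{theorem}

\begin{proof}
Take $\kappa=3$, and choose step sizes with $h_1^2\le\eps_0\gamma$ and $h_{\nu+1}\le h_\nu/6$. Let $\varphi_\nu$ and $z^{0,\nu}$ be the kernel and the initial state of Section \ref{sec4} for $h=h_\nu$. Choose $R_\nu>0$ with
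\[
g(\theta R_\nu/16)\ge3/h_\nu,\qquad\theta R_{\nu+1}/16>2NR_\nu .
\]
Put $\varphi=0$ on $[0,\theta R_1/16]$ and $\varphi(r)=\varphi_\nu(r/R_\nu)$ on $[\theta R_\nu/8,\theta R_{\nu+1}/16]$. Near both ends of the latter interval, $\varphi$ equals $(2+\delta)/h_\nu$. We interpolate smoothly and monotonically on the remaining intervals and extend $\varphi$ evenly. Then $0\le\varphi(r)\le g(|r|)$.

The kernel $\varphi(R_\nu\,\cdot)$ is non-negative and agrees with $\varphi_\nu$ on $[\theta/8,2N]$. Beyond $2N$ it is at least $(2+\delta)/h_\nu$, because all later pieces are at least $1/(2h_{\nu+1})\ge3/h_\nu$. It therefore satisfies (W1)--(W4) for $h=h_\nu$, and Section \ref{proof2} applies to it. The dilation $x\mapsto R_\nu x$ maps its optimal solutions onto those for $\varphi$. So we can take $\psi^{0,\nu}=\bar\psi+R_\nu z^{0,\nu}$.
\end{proof}

For this kernel, \eqref{Blow} holds along the sequence $h_\nu$, and $\tau_N^*\to\infty$. Hence \eqref{interior} does not hold with a constant independent of $h$, $M$ and $\psi^0$. The same is true of any estimate $\|\psi^i-\bar\psi\|\le Ce^{-\alpha t_i}\|\psi^0-\bar\psi\|$ with $\alpha>0$. The continuous problem with the same kernel satisfies the estimates of Lemma \ref{cont} for all initial states. Note that the states $\psi^{0,\nu}$ form an unbounded sequence.

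\section{Conclusion}

For attractive agent systems on the line, we have determined the order of the worst-case turnpike time of the explicit Euler scheme. The scheme inherits the time scale of the continuous problem, uniformly over $\mathcal K(h,\kappa)$, if and only if $\kappa\le2$ or $N=2$. Otherwise, the cheap control bound can be improved by exactly the factor $\log^2(\gamma/h^2)$ for three agents, and only by a constant factor for four or more.

The lower bounds extend to agents in $\R^d$ by letting the kernel depend only on the first coordinate of $x-y$. We have not treated rotation invariant kernels for $d\ge2$. Nor have we determined how the constant in the lower bound depends on $N$ and on $\kappa-2$. It would also be of interest to know whether the exponential integrators of \cite{CS} keep the time scale $\sqrt\gamma$ for all attractive kernels.

\end{document}
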